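# Prescribing the pattern of a sparse covariance estimate via its barrier parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sparse covariance estimator that combines a quadratic fidelity term, an $\ell_1$ penalty with weight $\lambda$, and a $\log\det$ barrier with weight $\rho$. It has been proposed to tune $\rho$ by following the solution path. We show that this path can be almost as rich as the set of all graphs. For every $\lambda$ and every interval of values of $\rho$, we construct one $n\times n$ sample covariance matrix, with condition number arbitrarily close to one, on which $\rho$ alone can set all but $O(n^{5/3})$ of the $\binom n2$ edges in any prescribed way. The worst-case number of sparsity patterns is therefore $2^{(1-o(1))\binom n2}$. In contrast, when the Hessian is within a factor $1+\kappa\le 2$ of that of the fidelity term, the worst-case number of edges that $\lambda$ can control is $\Theta(\kappa^2n^2)$ for large $\kappa n$. The construction also gives the sharp exponent for the graphical Lasso path.

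## Introduction

Estimators that combine a $\log\det$ term with an $\ell_1$ penalty return a matrix that is both positive definite and sparse. Its zeros are then read as a graph of marginal dependences (Rothman 2012) or of conditional ones (Friedman, Hastie, and Tibshirani 2008).

Our subject is the first kind. Given a sample covariance $\widehat\Sigma\in\mathbb R^{n\times n}$ and $\lambda,\rho>0$, the estimate is

$$
\Theta^\star(\lambda,\rho)=\arg\min_{\Theta\succ0}\Big\{\frac1{2\rho}\|\Theta-\widehat\Sigma\|_F^2-\log\det\Theta+\frac\lambda\rho\|\Theta\|_1\Big\}.\tag{1}
$$

Without the barrier, (1) is entrywise soft-thresholding, whose graphs are nested in $\lambda$. One might thus expect $\lambda$ to select the graph, and $\rho$ to do little more than keep the estimate positive definite.

Kyrillidis et al. (2014) solve (1) for fixed parameters by an inexact proximal Newton method, iSCOPT, which converges locally at a quadratic rate. Their aim is to recover the nonzero pattern. They name the joint tuning of $\lambda$ and $\rho$ as a drawback, and suggest following the path in $\rho$. We ask whether their efficiency can extend from one value of $\rho$ to the patterns along that path.

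Exponentially long paths are known for support vector machines (Gärtner, Jaggi, and Maria 2012) and for the Lasso (Mairal and Yu 2012). Li and Singer (2018) give a smoothed analysis of the latter, and Sharma (2026) relates it to the complexity of tuning. These constructions design the Hessian through an unrestricted data matrix. In (1), the Hessian has order $n^4$ entries but is determined by a single $n\times n$ matrix, which is the estimate itself. Placing a Lasso in one row of the estimate could give at most $3^{n-1}$ patterns. For the graphical Lasso, path algorithms exist (Krishnamurthy and d'Aspremont 2009), and the connected components along the path are nested (Mazumder and Hastie 2012). We know of no published exponential lower bound for either matrix estimator.

We obtain the following results.

- $(i)$ A single $\rho$-path of (1) can pass within $O(n^{5/3})$ edges of *every* graph on $n$ vertices. This determines the worst-case number of patterns, including the leading constant in the exponent. It holds however well conditioned the problem is required to be.
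- $(ii)$ The $\lambda$-path cannot behave in this way on well-conditioned problems. We determine, up to a constant factor, how many edges it can control.
- $(iii)$ The path of the graphical Lasso can also pass within $O(n^{5/3})$ edges of every graph.

## Preliminaries

**Notation:** The entries of a symmetric matrix are indexed by unordered *pairs* $e=\{x,y\}$, where $x=y$ is allowed. The support is the set of pairs with a nonzero entry, and the graph $G(\Theta)$ is its off-diagonal part. Every positive definite matrix is the sample covariance of some data set.

We put $\kappa(\Theta):=\rho\|\Theta^{-1}\|_2^2$. The Hessian of the smooth part of (1) has its spectrum in $[1/\rho,(1+\kappa)/\rho]$. The upper endpoint is the Lipschitz constant used by the inner solver of iSCOPT, so small $\kappa$ is the most favorable regime for that solver.

**Definition 1.** A family of graphs *shatters* an edge set $E$ if every $A\subseteq E$ equals $G\cap E$ for some member $G$.

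**Problem reformulation:** We work with the equation

$$
\mu\Theta-\rho\Theta^{-1}+\lambda Z=S,\qquad Z\in\partial\|\Theta\|_1,\quad\Theta\succ0.\tag{2}
$$

For $\mu=1$ and $S=\widehat\Sigma$, it characterizes the unique solution of (1). For $\mu=0$, $\rho=1$ and $S=-\widehat\Sigma$, it characterizes the graphical Lasso, which minimizes $\langle\widehat\Sigma,\Theta\rangle-\log\det\Theta+\lambda\|\Theta\|_1$.

Fix $\lambda_0,\rho_0>0$, a matrix $\Theta_0\succ0$ with support $\mathcal F$, and a set $\mathcal N$ of pairs disjoint from $\mathcal F$. Let $Z_0$ equal $\operatorname{sign}\Theta_0$ on $\mathcal F$, one on $\mathcal N$, and zero elsewhere. Define

$$
S_0=\mu\Theta_0-\rho_0\Theta_0^{-1}+\lambda_0Z_0,\qquad \mathcal H(X)=\mu X+\rho_0\Theta_0^{-1}X\Theta_0^{-1}.
$$

Then $\Theta_0$ solves (2) with data $S_0$, and the pairs in $\mathcal N$ are exactly at the threshold. We vary one parameter, and set $D=\Theta_0^{-1}$ if it is $\rho$ and $D=-Z_0$ if it is $\lambda$.

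**Definition 2.** A symmetric matrix $C$ *attains* $A\subseteq\mathcal N$ if there are $t\in\mathbb R$ and a symmetric $X$ supported in $\mathcal F\cup A$ such that the residual $R=C+tD-\mathcal H(X)$ satisfies

$$
R=0\text{ on }\mathcal F\cup A,\qquad X>0\text{ on }A,\qquad R<0\text{ on }\mathcal N\setminus A.\tag{3}
$$

The next lemma is a standard sensitivity argument. All proofs appear in the supplementary material at the end.

**Lemma 1.** *For all small $\eta>0$, the following holds with $S=S_0+\eta C$. For each $A$ attained by $C$, some value of the varying parameter gives a solution of (2) with support exactly $\mathcal F\cup A$. This value is within $O(\eta)$ of the base value, and the solution is $\Theta_0+O(\eta)$. These supports persist under sufficiently small changes of $S$.*

## The construction in a nutshell

We arrange almost all pairs in a sequence, called the *wire*. The parameter drives its first pair. Most later pairs fold the range of the incoming signal in two, which doubles the number of patterns. The folding uses the triangular matrix of Murty (1978), which descends from Klee and Minty (1972) and also appears in Mairal and Yu (2012).

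The difficulty is to fit the wire into the operator $X\mapsto WXW$, where $W$ is a multiple of $\Theta_0^{-1}$, while wasting only $o(n^2)$ pairs. There are two obstacles.

First, one entry of $W$ couples about $n$ couples of pairs at once. We reuse each folding block many times, connect the copies through shared hubs, and suppress unwanted couplings by separating scales.

Second, pairs in the support of $W^{-1}$ are unavailable, so $W$ and $W^{-1}$ must both be sparse. For this we use the Schur complement identity familiar from latent variable models (Chandrasekaran, Parrilo, and Willsky 2012).

### The base matrix

Fix integers $K,B\ge2$ and a number $\gamma>0$. Put $M=\lceil\sqrt B\rceil$ and $\ell_r=(8B^2)^{r-1}$. The matrix $W=W(\zeta)$ depends on a small $\zeta>0$. It has unit diagonal, and its off-diagonal entries are the edge weights of the following graph.

There are $K$ disjoint *modules*. Module $r$ consists of:

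- *Main vertices* $0,1,\dots,B+1$. Any two of them, $j<k$, are joined with weight $2\gamma\zeta^{(k-j)\ell_r}$.
- *Hubs* $u_1,\dots,u_M$. The hub $u_g$ is joined with weight $\zeta$ to the main vertices $i$ with $(g-1)M<i\le\min\{gM+1,B\}$.
- *Ports* $p_i,p_i',p_i''$, with $i$ taken modulo $M+1$. They form paths $B+1,\,p_i,\,p'_i,\,p''_i,\,0$ whose edges have weight $\zeta$.

A *bridge* from a module vertex $x$ to a module vertex $x'$ is a path $x,a,z,a',x'$ on three new vertices, with edge weights $\zeta$, together with a chord $aa'$ of weight $\zeta^2$. We call $a,a'$ its *ends* and $z$ its *center*. The bridges are placed below.

### The wire

For $1\le s<r\le K$ we define the *tile* $(r,s)$. Within it, $[x,y]$ denotes the pair formed by vertex $x$ of module $r$ and vertex $y$ of module $s$. For $1\le i\le B$, *row* $i$ is the sequence

$$
[i,0],\ [i,1],\ \dots,\ [i,B+1].
$$

The tile lists its rows in order. Between rows $i$ and $i+1$ it inserts three pairs that belong to no row:

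$$
[i,p_i],\quad[u_{\lceil i/M\rceil},p'_i],\quad[i+1,p''_i].
$$

List the tiles in lexicographic order. Suppose one tile ends with $[x,y]$ and the next starts with $[x',y']$. Add a bridge from $x$ to $x'$ with ends $a,a'$, and a bridge from $y$ to $y'$ with ends $b,b'$. Insert the pairs $\{a,b\},\{a',b'\}$ between the two tiles.

Finally, add a bridge between the two vertices of the first pair of the first tile. Let $e_0$ be the pair formed by its ends, and put $e_0$ at the front.

The resulting sequence $e_0,\dots,e_N$ is the wire. The pairs $[i,j]$ with $1\le i,j\le B$, over all tiles, are *switches* and form the set $E$. The other wire pairs are *relays* and form the set $E'$.

We have used at most $K(B+4M+5)+3K^2$ vertices. For large $n$, take $K=\lfloor n^{1/3}\rfloor$ and the largest $B$ for which this number is at most $n$, and pad with isolated vertices. Then $KB=n-O(n^{2/3})$. Hence, for an absolute constant $c$,

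$$
|E|=\binom K2B^2\ \ge\ \binom n2-c\,n^{5/3}.\tag{4}
$$

### Folding along the wire

Let $\Gamma_{ef}$ be the coefficient of $X_f$ in $(WXW)_e$. We say that $e$ and $f$ are *coupled* if it is nonzero. For off-diagonal pairs $e=\{x,y\}$ and $f=\{v,w\}$,

$$
\Gamma_{ef}=W_{xv}W_{yw}+W_{xw}W_{yv}.
$$

All limits as $\zeta\to0$ are taken with $n$ and $\gamma$ fixed.

**Lemma 2.** *Let $\zeta$ be small, and let $\mathcal F$ be the support of $W^{-1}$.*

*(a) No wire pair lies in $\mathcal F$. For $k\ge1$, we have $W_{e_k}=0$, and $e_k$ is coupled to no pair of $\mathcal F$.*

*(b) There are integers $0=h_0<h_1<\dots<h_N$ such that, for $k\ne l$,*

$$
\lim_{\zeta\to0}\zeta^{h_l-h_k}\Gamma_{e_ke_l}=
\begin{cases}2\gamma&\text{if }l<k\text{ and }e_l,e_k\text{ share a row},\\
1&\text{if }l=k-1\text{ and they do not share a row},\\
0&\text{otherwise.}\end{cases}
$$

**Lemma 3.** *Let $\nu>0$, and let $d_k=d_k(\zeta)\to\gamma\nu$ for each $k$. Consider conditions (3) on the wire alone, with residual*

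$$
R_{e_k}=C_{e_k}+t\,\mathbf 1_{\{k=0\}}-d_kX_{e_k}-\nu\sum_{l\ne k}\Gamma_{e_ke_l}X_{e_l}.\tag{5}
$$

*For every small $\zeta$, a single $C$ attains $A\cup E'$ for all $A\subseteq E$.*

## Application to sparse covariance estimation

### Varying the barrier parameter

**Theorem 1 (The barrier parameter controls almost all edges).** *Let $n$ be larger than an absolute constant. Let $\lambda>0$, let $\delta\in(0,1)$, and let $J\subset(0,\infty)$ be a nonempty open interval. There are disjoint edge sets $E,G_0$ with $|E|\ge\binom n2-cn^{5/3}$, and a matrix $\widehat\Sigma\succ0$ with condition number below $1+\delta$, such that for every $A\subseteq E$ some $\rho\in J$ gives*

$$
G(\Theta^\star(\lambda,\rho))=G_0\cup A,\qquad\kappa(\Theta^\star(\lambda,\rho))<\delta.
$$

*The same holds throughout a neighborhood of $\widehat\Sigma$. In particular, $\widehat\Sigma$ can be rational.*

There are only $2^{\binom n2}$ graphs on $n$ vertices, so the exponent is optimal to leading order. Table 1 compares the result with earlier ones.

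*Table 1: Long solution paths. Here, [1]: Gärtner, Jaggi, and Maria (2012); [2]: Mairal and Yu (2012).*

| | [1] | [2] | This work |
|---|---|---|---|
| Problem | SVM | Lasso | Problem (1) |
| Varying weight | Regularization | $\ell_1$ penalty | Barrier |
| Objects selected | $p$ points | $p$ signed coefficients | $p=\binom n2$ edges |
| Patterns | $\Omega(2^{p/2})$ | $(3^p+1)/2$ | $2^{p-O(p^{5/6})}$ |

Shattering says more than a count of patterns does.

**Corollary 1.** *The path of Theorem 1 has the following properties.*

*(a) Every graph on $n$ vertices differs in at most $cn^{5/3}$ edges from a graph on the path.*

*(b) Let $0<\theta\le\frac12$. A list of graphs that approximates every graph on the path to within $(\frac12-\theta)|E|$ edges has at least $\exp(2\theta^2|E|)$ members.*

*(c) Let $s\le\binom n2$ with $s/n^{5/3}\to\infty$, and let $\Phi$ be the number of graphs with at most $s$ edges. The path contains $\Phi^{1-o(1)}$ of them.*

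By (b), no scheme that reports $2^{o(n^2)}$ patterns, however adaptively it chooses $\rho$, can approximate every pattern on the path with even 51% of the edge decisions correct. By (c), the count remains sharp for sparse estimates.

### Varying the $\ell_1$ parameter

The parameter $\lambda$ moves all thresholds at once, and the barrier can offset this only to a limited extent.

**Theorem 2.** *Fix $\rho>0$ and $0<\bar\kappa\le1$. Consider the graphs of $\Theta^\star(\lambda,\rho)$ over those $\lambda>0$ for which $\kappa(\Theta^\star)\le\bar\kappa$.*

*(a) For every $\widehat\Sigma$, they shatter no set of more than $\bar\kappa^2n^2+1$ edges.*

*(b) If $\bar\kappa n$ exceeds an absolute constant, then for some $\widehat\Sigma\succ0$ they shatter a set of at least $\bar\kappa^2n^2/600$ edges.*

Thus, as the conditioning improves, the fraction of edges that $\lambda$ can control tends to zero. The fraction that $\rho$ can control stays at $1-o(1)$.

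### A graphical Lasso variant

Without the quadratic term, rescaling two variables concentrates the effect of $\lambda$ on $e_0$.

**Theorem 3.** *For all large $n$, there is an open set of matrices $\widehat\Sigma\succ0$ whose graphical Lasso path shatters a set of at least $\binom n2-cn^{5/3}$ edges.*

## Discussion

Fast convergence at each value of $\rho$ cannot be upgraded to a short description of the patterns along the path, even when the Newton subproblems there are almost perfectly conditioned.

Our examples are worst cases, and they do not obstruct path-following that only approximates the objective value. The variances in Theorem 1 are of order $n\lambda+\sqrt\rho$ for fixed $\delta$. The switched entries are extremely small, and we claim no bound on the bit length of the data.

Small entries are unavoidable. Among estimates with $\rho\in[\rho_0,2\rho_0]$, $\kappa\le1$ and all nonzero entries at least $\tau$ in magnitude, at most $1+\sqrt{n\rho_0}/\tau$ graphs occur; see the last paragraph of the supplement. An adaptive scheme for $\rho$ should therefore aim only at entries above a stated magnitude.

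We do not know whether the loss $n^{5/3}$ can be reduced to $O(n)$.

## References

Chandrasekaran, V.; Parrilo, P.; and Willsky, A. 2012. Latent variable graphical model selection via convex optimization. *Annals of Statistics* 40(4).

Friedman, J.; Hastie, T.; and Tibshirani, R. 2008. Sparse inverse covariance estimation with the graphical lasso. *Biostatistics* 9(3).

Gärtner, B.; Jaggi, M.; and Maria, C. 2012. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry* 3(1).

Klee, V., and Minty, G. 1972. How good is the simplex algorithm? In *Inequalities III*.

Krishnamurthy, V., and d'Aspremont, A. 2009. A pathwise algorithm for covariance selection. arXiv:0908.0143.

Kyrillidis, A.; Karimi Mahabadi, R.; Tran Dinh, Q.; and Cevher, V. 2014. Scalable sparse covariance estimation via self-concordance. arXiv:1405.3263.

Li, Y., and Singer, Y. 2018. The well tempered Lasso. arXiv:1806.03190.

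Mairal, J., and Yu, B. 2012. Complexity analysis of the Lasso regularization path. In *ICML*.

Mazumder, R., and Hastie, T. 2012. Exact covariance thresholding into connected components for large-scale graphical lasso. *JMLR* 13.

Murty, K. G. 1978. Computational complexity of complementary pivot methods. *Mathematical Programming Study* 7.

Rothman, A. 2012. Positive definite estimators of large covariance matrices. *Biometrika* 99(3).

Sharma, D. 2026. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

## Supplementary material

### Proof of Lemma 1

Let $A$ be attained with $t$ and $X$. For $\Theta$ supported in $\mathcal F\cup A$, consider the equations

$$
\mu\Theta-\rho\Theta^{-1}+\lambda Z_0=S\quad\text{on }\mathcal F\cup A.
$$

They hold at the base point. Their derivative in $\Theta$ there is the compression of $\mathcal H$ to $\mathcal F\cup A$, which is positive definite. The implicit function theorem gives a local solution that is smooth in $(S,\lambda,\rho)$.

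Take $S=S_0+\eta C$, and add $\eta t$ to the varying parameter. By the equalities in (3), the solution is $\Theta=\Theta_0+\eta X+O(\eta^2)$. Define $Z$ by the equation in (2). Expanding the inverse gives

$$
\lambda(Z-Z_0)=\eta R+O(\eta^2).
$$

For small $\eta$ we thus have $\Theta\succ0$ and:

- $Z=Z_0=\operatorname{sign}\Theta$ on $\mathcal F\cup A$;
- $0<Z<1$ on $\mathcal N\setminus A$;
- $|Z|<1$ on all other pairs.

So $\Theta$ solves (2). The inequalities are strict, so they persist under small changes of $S$. There are finitely many sets $A$, so one range of $\eta$ serves them all. ∎

### Proof of Lemma 2

Write $\mathrm{Nb}(x)$ for $x$ together with its neighbors in the graph of $W$. The pair $\{x,y\}$ can be coupled only to pairs $\{v,w\}$ with $v\in\mathrm{Nb}(x)$ and $w\in\mathrm{Nb}(y)$.

**(a)** Let *cluster* $r$ consist of module $r$ and the bridge ends attached to it. Put the padding vertices in cluster 1. Listing the bridge centers last, write

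$$
W=\begin{pmatrix}P&U\\U^T&I\end{pmatrix},\qquad
W^{-1}=\begin{pmatrix}Q^{-1}&-Q^{-1}U\\-U^TQ^{-1}&I+U^TQ^{-1}U\end{pmatrix},\qquad Q=P-UU^T.
$$

Each column of $U$ equals $\zeta$ at the two ends of one bridge and is zero elsewhere. The only entries of $P$ between different clusters are chords, and $UU^T$ cancels them exactly. So $Q$ is block diagonal with respect to the clusters.

Label each vertex of a cluster by the index of that cluster, and give each center the labels of its two ends. The formula for $W^{-1}$ shows that *the two vertices of any pair in $\mathcal F$ share a label*.

The vertices of $e_0$ have labels $2$ and $1$, so $e_0\notin\mathcal F$. For any other wire pair $\{x,y\}$, we claim that the labels occurring in $\mathrm{Nb}(x)$ are disjoint from those occurring in $\mathrm{Nb}(y)$. This implies the rest of (a).

For a pair of tile $(r,s)$, the two label sets are $\{r\}$ and $\{s\}$. For a pair inserted between tiles $(r,s)$ and $(r',s')$, they are $\{r,r'\}$ and $\{s,s'\}$. In lexicographic order, either $r'=r$ and $s'=s+1<r$, or $s=r-1$, $r'=r+1$ and $s'=1$. In both cases $s,s'<r\le r'$, which proves the claim.

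**(b)** We list all couplings between distinct wire pairs.

*Pairs on bridges.* Each bridge end lies in exactly one wire pair, and no center lies in any. For a bridge $x,a,z,a',x'$ we have $\mathrm{Nb}(a)=\{x,a,z,a'\}$, and similarly for $a'$. Hence $e_0$ and the pairs inserted between tiles are coupled only to their immediate neighbors in the wire. The coefficient is $\zeta^4$ between two inserted pairs and $\zeta^2$ otherwise.

*Different tiles.* No edge joins two modules, so pairs of different tiles are not coupled.

*One tile $(r,s)$.* The coefficient between $[x,y]$ and $[v,w]$ is $W_{xv}W_{yw}$. There are four cases.

1. Both $x$ and $v$ are the main vertex $i$. Then $y$ and $w$ lie in $\{p''_{i-1},0,\dots,B+1,p_i\}$. The coefficient is $2\gamma\zeta^{|y-w|\ell_s}$ within row $i$. It is $\zeta$ when $\{y,w\}$ is $\{p''_{i-1},0\}$ or $\{B+1,p_i\}$, and it is zero otherwise.

2. Both $x$ and $v$ are hubs. Distinct hubs are not adjacent, and neither are distinct middle ports. The coefficient is zero.

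3. One pair is $[u_g,p_i']$ with $g=\lceil i/M\rceil$, and the other is $[v,w]$ with $v$ a main vertex. Coupling requires $w\in\{p_i,p_i''\}$, and hence $v\equiv i$ or $v\equiv i+1$ modulo $M+1$, respectively. It also requires $v$ to be adjacent to $u_g$. The neighbors of $u_g$ are at most $M+1$ consecutive integers and include $i$ and $i+1$. So the other pair is $[i,p_i]$ or $[i+1,p_i'']$. These are the immediate neighbors in the wire, and the coefficient is $\zeta^2$.

4. The vertices $x$ and $v$ are distinct main vertices. The pairs are not consecutive, and the coefficient is $O(\zeta^{\ell_r})$.

Let $h_k-h_{k-1}$ be the exponent of $\zeta$ in $\Gamma_{e_ke_{k-1}}$. This is a positive integer, so the limit in (b) is zero for $l>k$. For $l<k$, the list gives the stated values exactly, except in case 4. Within a tile, $h$ varies by

$$
B(B+1)\ell_s+6(B-1)<8B^2\ell_s\le\ell_r.
$$

The rescaled coefficients of case 4 therefore tend to zero. ∎

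### Proof of Lemma 3

Substitute $X_{e_k}=\zeta^{h_k}\xi_k$, $C_{e_k}=\gamma\nu\zeta^{h_k}b_k$ and $t=\gamma\nu\tilde t$. After division by $\gamma\nu\zeta^{h_k}$, the residual (5) becomes

$$
b_k+\tilde t\,\mathbf 1_{\{k=0\}}-(T(\zeta)\xi)_k.
$$

By Lemma 2(b), $T(\zeta)$ tends to a unit lower triangular matrix $T$. Below the diagonal, $T$ equals $2$ within a row of a tile, $1/\gamma$ between other consecutive pairs, and zero elsewhere.

For the limit matrix, define recursively

$$
y_k=b_k+\tilde t\,\mathbf 1_{\{k=0\}}-\sum_{l<k}T_{kl}\xi_l,\qquad\xi_k=\max\{y_k,0\}.
$$

Since $y-2\max\{y,0\}=-|y|$, we obtain

$$
y_{k+1}=\begin{cases}b_{k+1}-b_k-|y_k|&\text{if }e_k\text{ is a switch},\\
b_{k+1}-T_{k+1,k}\max\{y_k,0\}&\text{if }e_k\text{ is a relay}.\end{cases}\tag{6}
$$

We choose the $b_k$ together with nonempty bounded open intervals $I_k$. The interval $I_k$ will be symmetric about zero at a switch, and contained in $(0,\infty)$ at a relay.

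Start with $b_0=0$ and $I_0=(1,2)$. At a relay, (6) maps $I_k$ onto an open interval. At a switch, it maps the positive half and the negative half of $I_k$ onto the same open interval. Call the image $I_{k+1}$, and choose $b_{k+1}$ to translate it to the required position.

Given $A\subseteq E$, pick any $y_N\in I_N$ and solve (6) backwards. At a switch take the positive preimage if $e_k\in A$, and the negative one otherwise. Put $\tilde t=y_0$. Since $e_N$ is a relay, we have $y_k>0$ on $A\cup E'$ and $y_k<0$ elsewhere. The limit residual is $y_k-\xi_k$, so (3) holds for $T$.

Every principal submatrix of $T$ is invertible. With $b$ and $\tilde t$ fixed, the solution of the equalities in (3) is therefore continuous in the matrix near $T$. The finitely many strict inequalities persist for $T(\zeta)$ when $\zeta$ is small. ∎

### Eliminating the entries in $\mathcal F$

This step is common to the three constructions. Let $\mathcal H(X)=\mu X+\nu WXW$, which is positive definite uniformly in small $\zeta$. Let $\mathcal N$ be the wire, and take $C=0$ on $\mathcal F$. Let $Y$ be the matrix supported in $\mathcal F$ with $\mathcal H(Y)=D$ on $\mathcal F$.

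By Lemma 2(a), only $e_0$ is coupled to $\mathcal F$. These couplings are $O(\zeta)$, because at $\zeta=0$ the pair $e_0$ is coupled only to pairs joining clusters 1 and 2. Hence the equations $R=0$ on $\mathcal F$ are equivalent to

$$
X|_{\mathcal F}=tY+X_{e_0}Y',
$$

for a matrix $Y'=O(\zeta)$ that does not depend on $t$ or $X$. Substitution gives

$$
R_{e_k}=C_{e_k}+t\sigma_k-d_kX_{e_k}-\nu\sum_{l\ne k}\Gamma_{e_ke_l}X_{e_l},\tag{7}
$$

where

$$
d_k\to\mu+\nu,\qquad\sigma_0=D_{e_0}-\nu(WYW)_{e_0},\qquad\sigma_k=D_{e_k}\quad(k\ge1).
$$

If $D$ is bounded, then $\sigma_0=D_{e_0}+O(\zeta)$. When $\sigma_0\ne0$ and the other $\sigma_k$ vanish, rescaling $t$ turns (7) into (5).

### Proof of Theorem 1

Take $\lambda_0=\lambda$ and any $\rho_0\in J$. Choose $\alpha$ so large that $\nu:=\rho_0/\alpha^2$ and $\lambda n/\alpha$ are both below $\delta/10$. Set $\gamma=(1+\nu)/\nu$ and $\Theta_0=\alpha W^{-1}$.

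Then $\mathcal H(X)=X+\nu WXW$ and $D=W/\alpha$. After rescaling $t$ we may take $D=W$. Lemma 2(a) gives $\sigma_k=0$ for $k\ge1$. We must show that $\sigma_0\ne0$.

Write $W=I+\zeta V+O(\zeta^2)$. Since $W^{-1}=I-\zeta V+O(\zeta^2)$, the set $\mathcal F$ contains the diagonal and the support of $V$ for small $\zeta$. Matching terms in $\mathcal H(Y)=W$ on $\mathcal F$ gives

$$
Y=c_0I+c_1\zeta V+O(\zeta^2),\qquad c_0=\frac1{1+\nu},\quad c_1=\frac{1-\nu}{(1+\nu)^2}.
$$

We have $Y_{e_0}=0$ and $W_{e_0}=\zeta^2$. Also $(V^2)_{e_0}=1$, since the center is the only common neighbor of the two ends. With $\Delta=W-I$,

$$
(WYW)_{e_0}=(\Delta Y+Y\Delta+\Delta Y\Delta)_{e_0}=(3c_0+2c_1)\zeta^2+O(\zeta^3).
$$

Therefore

$$
\sigma_0=\big(1-\nu(3c_0+2c_1)\big)\zeta^2+O(\zeta^3).
$$

This is positive for small $\zeta$, because $3c_0+2c_1\le5$ and $\nu<1/10$.

Lemma 3 now provides a $C$ that attains every $A\cup E'$. By Lemma 1, $\widehat\Sigma=S_0+\eta C$ gives all the graphs $G(W^{-1})\cup E'\cup A$, at values $\rho\in J$ when $\eta$ is small. Put $G_0=G(W^{-1})\cup E'$. The size of $E$ is given by (4).

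It remains to check the conditioning. We have

$$
S_0/\alpha=W^{-1}-\nu W+(\lambda/\alpha)Z_0,\qquad\|Z_0\|_2\le n.
$$

Taking first $\zeta$ and then $\eta$ small gives $\|\widehat\Sigma/\alpha-I\|_2<\delta/4$. So $\widehat\Sigma\succ0$, and its condition number is below $1+\delta$. Moreover, $\kappa(\Theta_0)=\nu\|W\|_2^2<\delta$, and this bound passes to nearby solutions. The statement about a neighborhood follows from Lemma 1 and continuity. ∎

### Proof of Corollary 1

For (a), match the given graph on $E$.

For (b), let $A$ be a uniformly random subset of $E$. The number of disagreements on $E$ between $A$ and a fixed graph is binomial with parameters $|E|$ and $\frac12$. By Hoeffding's inequality, it is at most $(\frac12-\theta)|E|$ with probability at most $\exp(-2\theta^2|E|)$. A union bound over the list gives the claim.

For (c), put $p=\binom n2$ and $g=p-|E|=o(s)$. Any graph with at most $s$ edges is the union of a set $A\subseteq E$ with $|A|\le s-g$ and at most $g$ further edges. The graph $G_0\cup A$ lies on the path and has at most $s$ edges. So the path contains at least $\Phi/(\mathrm ep/g)^g$ such graphs. Finally,

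$$
g\log(\mathrm ep/g)=o\big(s\log(\mathrm ep/s)\big),\qquad\log\Phi=\Theta\big(s\log(\mathrm ep/s)\big).\qquad∎
$$

### Proof of Theorem 2

**(a)** Let $(\Theta,Z)$ and $(\Theta',Z')$ solve (2) at $\lambda>\lambda'$, both with $\kappa\le\bar\kappa$. Put $\Delta=\Theta-\Theta'$. Then

$$
\Delta+\rho(\Theta'^{-1}-\Theta^{-1})+\lambda(Z-Z')=-(\lambda-\lambda')Z'.
$$

By convexity, the second and third terms have nonnegative inner product with $\Delta$. Hence $\|\Delta\|_F\le n(\lambda-\lambda')$.

Let $P=\widehat\Sigma+\rho\Theta^{-1}=\Theta+\lambda Z$, and define $P'$ likewise. Then

$$
\|P-P'\|_F=\rho\|\Theta^{-1}\Delta\Theta'^{-1}\|_F\le\bar\kappa n(\lambda-\lambda').
$$

An edge $e\in G(\Theta)\setminus G(\Theta')$ has $|P_e|>\lambda$ and $|P'_e|\le\lambda'$. It contributes at least $2(\lambda-\lambda')^2$ to $\|P-P'\|_F^2$. So there are at most $\bar\kappa^2n^2/2$ such edges.

If a nonempty set $E$ is shattered, split it into two parts whose sizes differ by at most one. Each part equals $G\cap E$ for some graph $G$ of the family. The part that occurs at the larger $\lambda$ is entirely absent at the smaller one. Thus $\lfloor|E|/2\rfloor\le\bar\kappa^2n^2/2$.

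**(b)** We add variables that cancel the direct effect of $\lambda$ on $e_1,\dots,e_N$. Set

$$
q=\lceil14/\bar\kappa\rceil,\qquad\beta^2=\frac1{4q},\qquad\nu=\frac4{q-4},\qquad\gamma=\frac{1+\nu-\nu\beta^2}\nu,
$$

so that $q^2\nu\beta^2=1+\nu$.

Build $W$ on $m=\lfloor\bar\kappa n/16\rfloor$ vertices. To each vertex other than a bridge center, attach $q$ new leaves with weight $\beta$. This uses at most $(q+1)m\le n$ vertices; pad with isolated ones. At $\zeta=0$, the enlarged $W$ has its eigenvalues in $\{\frac12,1,\frac32\}$. Put each leaf in the cluster of its parent. The proof of Lemma 2 and the elimination of $\mathcal F$ then apply unchanged.

Let $\Theta_0=\sqrt{\rho/\nu}\,W^{-1}$, so that $\mathcal H(X)=X+\nu WXW$. As $\zeta\to0$,

$$
\kappa(\Theta_0)\to\frac{9}{q-4}\le0.9\,\bar\kappa.
$$

For $e=\{x,y\}$ among $e_1,\dots,e_N$, its *helpers* are the $q^2$ pairs $\{x',y'\}$ formed by a leaf of $x$ and a leaf of $y$. Their vertices have different labels, so they are not in $\mathcal F$. Add them to $\mathcal N$.

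A helper is coupled only to itself, to $e$, and to $\{x,y'\}$ and $\{x',y\}$. The last two pairs lie outside $\mathcal F\cup\mathcal N$, and the coefficient with $e$ is $\beta^2$.

Here $D=-Z_0$ equals $-1$ on $\mathcal N$. Give every helper $f$ the same offset $C_f=\omega$. Its equation $R_f=0$ reads

$$
(1+\nu)X_f=\omega-t-\nu\beta^2X_e.
$$

The helpers of $e$ therefore add to the residual (7) the term

$$
-q^2\nu\beta^2X_f=-\omega+t+\nu\beta^2X_e.
$$

For $k\ge1$, this cancels $t\sigma_k=-t$ and changes the limit of $d_k$ to $1+\nu-\nu\beta^2=\gamma\nu$.

For $k=0$, we have $\sigma_0=-1+O(\zeta)$ and $d_0\to1+\nu$. The latter limit differs from $\gamma\nu$. Its only effect on the proof of Lemma 3 is that $T_{00}$ is a different positive number, so that $\xi_0=\max\{y_0,0\}/T_{00}$. This changes the nonzero slope of the first relay in (6), and the conclusion of the lemma still holds.

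Apply the lemma to the offsets $C_{e_0}$ and $C_{e_k}-\omega$ for $k\ge1$. The resulting finitely many values of $t$ and $X_e$ do not depend on $\omega$. Choose $\omega$ large enough that all helpers are positive for all of them.

Since $\kappa(\Theta_0)<1$, we have $\Theta_0-\rho\Theta_0^{-1}\succ0$. Hence $S_0\succ0$ for small $\lambda_0$, and conditions (3) do not involve $\lambda_0$. Lemma 1 gives $\widehat\Sigma\succ0$ whose path shatters $E$ using only solutions with $\kappa\le\bar\kappa$. By (4),

$$
|E|\ge\binom m2-cm^{5/3}\ge\frac{\bar\kappa^2n^2}{600}
$$

once $\bar\kappa n$ is large. ∎

### Proof of Theorem 3

Take $\mu=0$ and $\rho=\nu=\gamma=1$. Let $Z_0$ be formed from $W^{-1}$ and the wire. Write $e_0=\{a,a'\}$, and let $D^0$ agree with $Z_0$ on the principal submatrix indexed by $a,a'$ and vanish elsewhere.

For the operator $\tilde X\mapsto W\tilde XW$ and the direction $D^0$, (7) has $\sigma_0=1+O(\zeta)$ and $\sigma_k=0$ for $k\ge1$. Fix a small $\zeta$. Lemma 3 gives a $\tilde C$ that attains every $A\cup E'$.

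Let $\Lambda$ be diagonal, with entries $\tau>0$ at $a,a'$ and one elsewhere. Then

$$
D^\tau:=\tau^2\Lambda^{-1}Z_0\Lambda^{-1}\to D^0\quad\text{as }\tau\to0.
$$

The equalities in (3) form a nonsingular linear system, and the inequalities are strict. So $\tilde C$ attains the same sets with direction $D^\tau$ when $\tau$ is small.

Put $\Theta_0=(\Lambda W\Lambda)^{-1}$, which has the same support and signs as $W^{-1}$. With $X=\Lambda^{-1}\tilde X\Lambda^{-1}$, $C=\Lambda\tilde C\Lambda$ and $t=-\tau^2\tilde t$, we have

$$
C-tZ_0-\Theta_0^{-1}X\Theta_0^{-1}=\Lambda\big(\tilde C+\tilde tD^\tau-W\tilde XW\big)\Lambda.
$$

Hence $C$ attains every $A\cup E'$ for the $\lambda$-path at $\Theta_0$. Lemma 1 applies to

$$
\widehat\Sigma=-S=\Lambda W\Lambda-\lambda_0Z_0-\eta C,
$$

which is positive definite when first $\lambda_0$ and then $\eta$ are small. ∎

### The bound used in the Discussion

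Let $\Theta,\Theta'$ solve (1) with the same $\lambda$, at $\rho,\rho'\in[\rho_0,2\rho_0]$, both with $\kappa\le1$. Subtracting their equations (2) and using convexity, as in Theorem 2(a), gives

$$
\|\Theta-\Theta'\|_F\le|\rho-\rho'|\,\|\Theta'^{-1}\|_F\le|\rho-\rho'|\sqrt{n/\rho_0}.
$$

If their graphs differ and all their nonzero entries have magnitude at least $\tau$, then $|\rho-\rho'|\ge\tau\sqrt{\rho_0/n}$. An interval of length $\rho_0$ contains at most $1+\sqrt{n\rho_0}/\tau$ values with this separation. ∎
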